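\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\minimise}{minimise}

\title{Generic convergence of the steering exact penalty DCA to non-critical points of problems with equality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask from how many starting points the steering exact penalty DCA finds a critical point of a smooth equality constrained problem. Suppose that the constraints are regular and analytic, the feasible set is compact, the objective function is generic, and the initial penalty parameter is large enough. We prove that from almost every starting point near the feasible set the method converges to a feasible point that is \emph{not} critical. The limit is critical if and only if the penalty parameter stays bounded. A spectral criterion tells when this can happen on a set of positive measure; for equations defined by convex functions it gives an exact upper threshold for the initial penalty parameter. For the leading eigenvector problem with a small spectral gap, the method fails for every initial penalty parameter and almost every starting point in the whole space.
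\end{abstract}

\section{Introduction}

The DCA minimises a DC (Difference-of-Convex) function by repeatedly minimising its convex majorants \cite{LeThiDinh2018}. DC constraints are commonly handled by applying the same idea to an exact penalty function \cite{LeThiHuynhDinh,LippBoyd,Dolgopolik_Cone}, and one then needs a rule for choosing the penalty parameter. The steering rules of Byrd et al. \cite{ByrdNocedalWaltz,ByrdLopezCalvaNocedal} increase it until the step achieves a fixed fraction of the best possible progress towards feasibility. Strekalovsky \cite{Strekalovsky2020} and Dolgopolik \cite{Dolgopolik} carried these rules over to DC problems with equality and inequality constraints.

We study the \textit{steering exact penalty DCA} from \cite{Dolgopolik}. Its feasible limit points are known to be critical when the penalty parameter is bounded \cite[Thm.~3.8]{Dolgopolik}. Boundedness was established only for problems without equality constraints \cite[Thm.~3.10]{Dolgopolik}, and criticality in the unbounded case was left open \cite[Sect.~3.6]{Dolgopolik}. The extension of the method to optimal control also leaves boundedness to future research \cite[Remark~1]{Dolgopolik_Control}, and it is a hypothesis of recent complexity results for a related penalty method \cite{HeLiuPan}. Such a hypothesis is usually read as a substitute for a constraint qualification, as it is for the SQP method from \cite{ByrdLopezCalvaNocedal}.

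The main goal of this article is to answer the following question: \textit{if the problem is smooth and its equality constraints are regular, how large is the set of starting points from which the method finds a critical point?} Under a generic curvature condition we obtain three results.
\begin{enumerate}
\item The limit of the iterates is critical \textit{if and only if} the penalty parameter is bounded (Theorem~\ref{thrm:Equivalence}).

\item Whether the local basin of attraction of a critical point has interior points or measure zero is decided by an explicit inequality (Theorem~\ref{thrm:Local}). For equations defined by convex functions it reduces to an exact \textit{upper} threshold for the initial penalty parameter $c_0$ (Corollary~\ref{crlr:Threshold}).

\item If the feasible set is compact and $c_0$ is large, then from almost every starting point near this set the method converges to a feasible non-critical point (Theorem~\ref{thrm:Main}).
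\end{enumerate}
The reason is that a step of length $\ell$ along a curved constraint produces infeasibility of order $\ell^2$. The steering rule forces infeasibility, and hence the steps, to decay geometrically. If the DCA does not converge that fast by itself, the rule shortens the steps by raising the penalty parameter, which slows the DCA further.

Convergence to non-stationary points on well-posed problems is known for other methods. The classical example is due to W\"{a}chter and Biegler \cite{WachterBiegler} (see also \cite{ByrdMarazziNocedal}); there the problem is specially constructed and the limit is infeasible, whereas here the problem is generic and the limit is feasible. It is also known that convexified equality constraints leave little room to move \cite{LippBoyd}, and that sequential convex programming can ``crawl'' along nonlinear constraints \cite{ReynoldsMesbahi}. We use the interpretation of the DCA as a Bregman method \cite{FaustFawziSaunderson,Niu} and the invariant cone technique from dynamical systems \cite{Shub}. Arguments of the latter kind show that first order methods avoid \textit{unstable} fixed points \cite{LeeEtAl}. In our case the avoided points include attracting fixed points, and the iteration map is singular at them.

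Section~\ref{sect:Points} introduces the regularity and curvature conditions and shows that the latter is generic. The main results are proved in Section~\ref{sect:Analysis}. Section~\ref{sect:Example} treats the eigenvector problem for arbitrary starting points.

\section{Regular points and curved critical points}
\label{sect:Points}

We consider the problem
\[
  \minimise \enspace f_0(x) = g_0(x) - h_0(x) \quad
  \text{subject to} \enspace f_j(x) = g_j(x) - h_j(x) = 0, \quad j \in \{ 1, \ldots, m \},
  \eqno{(\mathcal{P})}
\]
where $1 \le m < d$ and all functions $g_k, h_k \colon \mathbb{R}^d \to \mathbb{R}$ are convex and of class $C^2$. Put
\[
  F = (f_1, \ldots, f_m), \quad M = F^{-1}(0), \quad \varphi = \| F \|_1, \quad \Phi_c = f_0 + c \varphi, \quad
  \psi = \frac{1}{2} \sum_{j = 1}^m (g_j + h_j).
\]
The Euclidean norm is denoted by $|\cdot|$. We write $B[u] = \langle B u, u \rangle$ for a symmetric matrix $B$, and $F''(x)[u] = (\nabla^2 f_j(x)[u])_{j = 1}^m$. The convexity of $g_j$ and $h_j$ gives
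\begin{equation} \label{eq:CurvatureBound}
  \| F''(x)[u] \|_1 \le 2 \nabla^2 \psi(x)[u] \quad \forall x, u \in \mathbb{R}^d.
\end{equation}

\begin{definition}
A point $\overline{x} \in M$ is called \textit{regular}, if $F'(\overline{x})$ has rank $m$ and the matrix $\Psi = \nabla^2 \psi(\overline{x})$ is positive definite on the tangent space $T = \ker F'(\overline{x})$.
\end{definition}

The second requirement holds, for instance, if one of the functions $g_j$, $h_j$, $j \ge 1$, is strongly convex. The symbols $\Psi$ and $T$ always refer to the point under discussion.

A point $x_* \in M$ is \textit{critical}, if $\nabla f_0(x_*) + F'(x_*)^T \lambda = 0$ for some $\lambda \in \mathbb{R}^m$. For smooth data this is \cite[Def.~2.1]{Dolgopolik}. At a regular critical point the multiplier $\lambda$ is unique, and we set
\[
  H = \nabla^2 f_0(x_*) + \sum_{j = 1}^m \lambda_j \nabla^2 f_j(x_*), \qquad
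  G = \nabla^2 g_0(x_*) + \frac{1}{2} \sum_{j = 1}^m \lambda_j \nabla^2 f_j(x_*).
\]
Define $K \colon T \to T$ by $\langle \Psi K u, v \rangle = \langle H u, v \rangle$ for all $u, v \in T$. This operator is self-adjoint for the inner product $\langle \Psi \cdot, \cdot \rangle$.

\begin{definition}
A regular critical point $x_*$ is called \textit{curved}, if $F''(x_*)[u] \ne 0$ for every eigenvector $u$ of $K$.
\end{definition}

\begin{remark} \label{rmrk:Spheres}
Let $F'$ have rank $m$ on $M$, and let some linear combination of $f_1, \ldots, f_m$ be strongly convex. This is the case for the usual equations of ellipsoids, products of spheres, and Stiefel manifolds. Then $F''(x)[u] \ne 0$ for all $u \ne 0$. By \eqref{eq:CurvatureBound} all feasible points are regular and all critical points are curved, whatever the objective function and the DC decompositions.
\end{remark}

For general constraints, curvedness is a generic property.

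\begin{proposition} \label{prp:Generic}
Let $F$ be real analytic, and let $M$ be compact and consist of regular points. Then for almost every pair $(a, B)$ of a vector and a symmetric matrix, the problem with objective function $f_0(x) + \langle a, x \rangle + \frac{1}{2} B[x]$ has finitely many critical points, and all of them are curved.
\end{proposition}

\begin{proof}
Let $M_0$ be the set of those $x \in M$ at which $F''(x)[\cdot]$ vanishes on $T$. It is the zero set of an analytic function on $M$. It contains no connected component of $M$: at a point where $|x|^2/2$ attains its maximum on a component, the second order optimality condition gives $\nu \in \mathbb{R}^m$ with $|u|^2 + \langle \nu, F''(x)[u] \rangle \le 0$ on $T$. Hence $M_0$ has measure zero in $M$.

A point $x \in M$ is critical for the perturbed problem with multiplier $\lambda$ if and only if
\[
  a = - \nabla f_0(x) - B x - F'(x)^T \lambda.
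\]
Call the triple $(x, \lambda, B)$ bad, if the corresponding operator $K$ is singular or has an eigenvector $u$ with $F''(x)[u] = 0$. Bad triples form a closed set.

Fix $x \notin M_0$, $\lambda$, and a $\Psi$-orthonormal basis of $T$. The map $B \mapsto K$ is an affine surjection onto symmetric matrices. Almost every $K$ is nonsingular with simple spectrum. For such $K$ and almost every orthogonal matrix $O$, the eigenvectors of $O K O^T$ avoid the null set $\{ u \in T \mid F''(x)[u] = 0 \}$. Since the Lebesgue measure is invariant under orthogonal conjugation, Fubini's theorem shows that the bad triples form a null set.

The map $(x, \lambda, B) \mapsto (a, B)$ is a $C^1$ map between manifolds of equal dimension, so the image of this set is null. For $(a, B)$ outside the image, all critical points are curved and nondegenerate. By compactness there are finitely many of them.
\end{proof}

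\section{Limit behaviour of the steering exact penalty DCA}
\label{sect:Analysis}

\subsection{A description of the algorithm}

The method uses the following convex functions of $z$:
\begin{align*}
  \Gamma(z, x) &= \sum_{j = 1}^m \max\big\{ g_j(z) - h_j(x) - \langle \nabla h_j(x), z - x \rangle, \,
  h_j(z) - g_j(x) - \langle \nabla g_j(x), z - x \rangle \big\},
  \\
  Q_c(z, x) &= g_0(z) - h_0(x) - \langle \nabla h_0(x), z - x \rangle + c \Gamma(z, x).
\end{align*}
They majorise $\varphi(z)$ and $\Phi_c(z)$ respectively, with equality at $z = x$. Put $\widehat{\Gamma}(x) = \inf_z \Gamma(z, x)$.

Fix $c_0 > 0$, $\rho > 1$, $\varepsilon_{feas} > 0$, and $\eta_1, \eta_2 \in (0, 1)$. Given $x_n$ and $c_n$, let $z(c)$ be a minimiser of $Q_c(\cdot, x_n)$. Starting from $c = c_n$, one multiplies $c$ by $\rho$ as long as the \textit{feasibility test}
\begin{equation} \label{eq:FeasTest}
  \Gamma(z(c), x_n) \le
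  \begin{cases}
    (1 - \eta_1) \varphi(x_n) + \eta_1 \widehat{\Gamma}(x_n), & \text{if } \widehat{\Gamma}(x_n) < \varphi(x_n),
    \\
    \widehat{\Gamma}(x_n) + \varepsilon_{feas}, & \text{otherwise}
  \end{cases}
\end{equation}
fails, and after that as long as the \textit{decrease test}
\begin{equation} \label{eq:DecrTest}
  Q_c(z(c), x_n) - Q_c(x_n, x_n) \le \eta_2 c \big( \Gamma(z(c), x_n) - \varphi(x_n) \big)
\end{equation}
fails. Then $c_{n + 1} = c$ and $x_{n + 1} = z(c)$.

This is \cite[Algorithmic Pattern~1]{Dolgopolik} for the problem $(\mathcal{P})$, with the multiplicative update used in that paper. If the subproblems have solutions, both loops are finite \cite[Thm.~3.4]{Dolgopolik}. Since $c \mapsto \Gamma(z(c), x_n)$ is non-increasing \cite[Lemma~3.3]{Dolgopolik}, the point $x_{n + 1}$ satisfies \eqref{eq:FeasTest}. An infinite sequence $\{ (x_n, c_n) \}$ generated in this way is called a \textit{run}. We write
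\[
  s_n = x_{n + 1} - x_n, \qquad t_n = 1 / c_{n + 1}, \qquad \Pi = \{ c_0 \rho^k \mid k = 0, 1, \ldots \}.
\]
The letter $C$ stands for positive constants that do not depend on $n$ and may change from line to line.

\subsection{The iteration map near the feasible set}

For a scalar or vector function $p$ put $D_p(z, x) = p(z) - p(x) - p'(x)(z - x)$. The identity $\max\{ a, b \} = \frac{1}{2}(a + b) + \frac{1}{2}|a - b|$ yields
\begin{equation} \label{eq:Splitting}
  \Gamma(z, x) = D_{\psi}(z, x) + \| E(z, x) \|_1,
\end{equation}
where
\[
  E(z, x) = F(z) - \tfrac{1}{2} D_F(z, x) = \tfrac{1}{2} \big( F(z) + F(x) + F'(x)(z - x) \big).
\]
For $t \ge 0$ let $P_t = t Q_0 + \Gamma$, so that $P_0 = \Gamma$ and $P_t = t Q_{1/t}$ for $t > 0$. Give the two functions in the $j$th maximum the weights $(1 \pm \mu_j)/2$. The formula for the subdifferential of a maximum then shows that $z$ minimises $P_t(\cdot, x)$ if and only if
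\begin{equation} \label{eq:Optimality}
  t \big( \nabla g_0(z) - \nabla h_0(x) \big) + \nabla \psi(z) - \nabla \psi(x)
  + \tfrac{1}{2} \big( F'(z) + F'(x) \big)^T \mu = 0
\end{equation}
for some $\mu$ with $\| \mu \|_{\infty} \le 1$ and $\langle \mu, E(z, x) \rangle = \| E(z, x) \|_1$.

We call $(\overline{x}, \overline{t})$ a \textit{rest pair}, if $\overline{x}$ is regular and either $\overline{t} = 0$, or $\overline{t} > 0$, $\overline{x}$ is critical, and $\overline{t} \| \lambda \|_{\infty} < 1$. In the next lemma all terms with the factor $\overline{t}$ are understood to be zero if $\overline{t} = 0$.

\begin{lemma} \label{lem:Map}
Let $(\overline{x}, \overline{t})$ be a rest pair. For all $(x, t)$ near it with $t \ge 0$, the function $P_t(\cdot, x)$ has a unique minimiser $z = S_t(x)$. This minimiser and its multiplier $\mu$ are $C^1$ functions of $(x, t)$, equal to $\overline{x}$ and $\overline{t} \lambda$ at $(\overline{x}, \overline{t})$. Furthermore:
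\begin{enumerate}
\item one has $E(z, x) = 0$, and therefore
\begin{equation} \label{eq:Identities}
  \Gamma(z, x) = D_{\psi}(z, x), \qquad F(z) = \tfrac{1}{2} D_F(z, x);
\end{equation}

\item if $t > 0$ and $\| \mu \|_{\infty} \le 1 - \eta_2$, then $z$ passes the test \eqref{eq:DecrTest} with $x_n = x$ and $c = 1/t$;

\item the derivative $J = S_{\overline{t}}'(\overline{x})$ maps $\mathbb{R}^d$ into $T$ and satisfies
\begin{equation} \label{eq:Jacobian}
  \langle (\Psi + \overline{t} G) J v, u \rangle = \langle (\Psi + \overline{t} G - \overline{t} H) v, u \rangle
  \quad \forall v \in \mathbb{R}^d, \ u \in T.
\end{equation}
Both matrices in brackets are positive definite on $T$. Thus $J|_T$ is diagonalisable with positive eigenvalues, and $\mathbb{R}^d = T \oplus \ker J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the system formed by \eqref{eq:Optimality} and $E(z, x) = 0$. At $(\overline{x}, \overline{t})$ it has the solution $z = \overline{x}$, $\mu = \overline{\mu} := \overline{t} \lambda$. There the derivatives of the left-hand side of \eqref{eq:Optimality} in $z$ and in $x$ are $B_+$ and $-B_-$, where
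\begin{align*}
  B_+ &= \overline{t} \nabla^2 g_0 + \sum_{j = 1}^m \Big( \frac{1 + \overline{\mu}_j}{2} \nabla^2 g_j
  + \frac{1 - \overline{\mu}_j}{2} \nabla^2 h_j \Big) = \Psi + \overline{t} G,
  \\
  B_- &= \overline{t} \nabla^2 h_0 + \sum_{j = 1}^m \Big( \frac{1 - \overline{\mu}_j}{2} \nabla^2 g_j
  + \frac{1 + \overline{\mu}_j}{2} \nabla^2 h_j \Big) = \Psi + \overline{t} G - \overline{t} H.
\end{align*}
Both matrices dominate $(1 - \| \overline{\mu} \|_{\infty}) \Psi$ and so are positive definite on $T$. The derivatives of $E$ in $z$ and in $x$ are $F'(\overline{x})$ and $0$. Hence the Jacobian of the system in $(z, \mu)$ is nonsingular. The implicit function theorem gives a locally unique $C^1$ solution with $\| \mu \|_{\infty} < 1$, and differentiating the system gives statement 3.

For this solution consider $\ell(y) = t Q_0(y, x) + D_{\psi}(y, x) + \langle \mu, E(y, x) \rangle$. This function is convex, because its Hessian has the same form as $B_+$. It satisfies $\ell \le P_t(\cdot, x)$, $\ell(z) = P_t(z, x)$, and $\nabla \ell(z) = 0$. So $z$ minimises $P_t(\cdot, x)$. Any minimiser $y$ of $P_t(\cdot, x)$ also minimises $\ell$ and satisfies $\ell(y) = P_t(y, x)$. Since $\| \mu \|_{\infty} < 1$, this means that $\nabla \ell(y) = 0$ and $E(y, x) = 0$. The set of minimisers is convex, so local uniqueness implies that it equals $\{ z \}$. Statement 1 now follows from \eqref{eq:Splitting}.

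Finally, $P_t(z, x) = \ell(z) \le \ell(x) \le P_t(x, x) - (1 - \| \mu \|_{\infty}) \varphi(x)$. As $\Gamma \ge 0$, this proves statement 2.
\end{proof}

The next lemma shows that a run cannot travel far while it remains infeasible.

\begin{lemma} \label{lem:Length}
Let $X$ be a compact set of regular points. There exist $C, \delta > 0$ such that for $\dist(x, X) < \delta$, $t \in [0, \delta]$, and $z = S_t(x)$ one has
\begin{equation} \label{eq:Basic}
  |z - x| \le C (t + \varphi(x)), \quad \varphi(z) \le \Gamma(z, x) \le C |z - x|^2, \quad
  \widehat{\Gamma}(x) \le C \varphi(x)^2 \le \tfrac{1}{2} \varphi(x).
\end{equation}
If $c_N \ge 1/\delta$ and the iterates $x_N, \ldots, x_k$ of a run are infeasible and at distance less than $\delta$ from $X$, then
\begin{equation} \label{eq:Length}
  \sum_{n = N}^k |s_n| \le C \sqrt{\varphi(x_N)}.
\end{equation}
\end{lemma}

\begin{proof}
Near $X \times \{ 0 \}$ the map $(x, t) \mapsto S_t(x)$ is Lipschitz continuous, and $S_0(y) = y$ for $y \in M$. The rank condition gives $\dist(x, M) \le C \varphi(x)$ near $X$. This proves the first estimate in \eqref{eq:Basic}. The second follows from \eqref{eq:Identities}, and the third from the first two with $t = 0$.

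Put $s = z - x$. The matrix $\nabla^2 \psi(x) + F'(x)^T F'(x)$ is uniformly positive definite near $X$. Moreover, $\nabla^2 \psi(x)[s] = 2 \Gamma(z, x) + o(|s|^2)$, while $E(z, x) = 0$ gives $F'(x) s = - F(x) + O(|s|^2)$. Hence for small $\delta$
\[
  |s|^2 \le C \big( \Gamma(z, x) + \varphi(x)^2 \big).
\]
For $N \le n \le k$ the first line of \eqref{eq:FeasTest} applies and gives $\varphi(x_{n + 1}) \le \Gamma(x_{n + 1}, x_n) \le (1 - \eta_1/2) \varphi(x_n)$. Therefore $|s_n|^2 \le C (1 - \eta_1/2)^{n - N} \varphi(x_N)$, and \eqref{eq:Length} follows.
\end{proof}

\subsection{Runs with unbounded penalty parameter}

Let $\overline{x}$ be regular. For $x$ near $\overline{x}$ the linear equation
\[
  \Psi r(x) + F'(x)^T \nu(x) = \nabla f_0(x), \qquad r(x) \in T, \quad \nu(x) \in \mathbb{R}^m,
\]
has a unique solution, which is of class $C^1$. The vector $r(x)$ plays the role of a projected gradient. The point $\overline{x}$ is critical if and only if $r(\overline{x}) = 0$. In that case $\nu(\overline{x}) = - \lambda$, and differentiation gives $r'(\overline{x})|_T = K$.

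\begin{lemma} \label{lem:Step}
As $(x, t) \to (\overline{x}, 0)$, one has
\begin{equation} \label{eq:Expansion}
  S_t(x) - x = - t r(x) + o(t |r(x)|) + O(\varphi(x)).
\end{equation}
If a run satisfies $x_n \to \overline{x}$ and $c_n \to + \infty$, then $r_n := r(x_n) \ne 0$ for all large $n$, and
\begin{equation} \label{eq:GradientStep}
  s_n = - t_n r_n + o(t_n |r_n|).
\end{equation}
\end{lemma}

\begin{proof}
Put $s = S_t(x) - x$. Since $s$, $t$, and $\mu$ tend to zero, \eqref{eq:Optimality} and $E = 0$ can be written as
\[
  \Psi (s + t r(x)) + F'(x)^T (\mu + t \nu(x)) = o(|s|), \qquad
  F'(\overline{x}) (s + t r(x)) = - F(x) + o(|s|).
\]
The matrix of this system has a uniformly bounded inverse. Thus $|s + t r(x)| \le C \varphi(x) + o(|s|)$, which implies \eqref{eq:Expansion}.

Put $a_n = t_n |r_n|$; note that $a_n \to 0$. By \eqref{eq:Expansion} it suffices to find $C_1$ such that for all large $n$
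\begin{equation} \label{eq:Induction}
  a_n > 0, \qquad \varphi(x_n) \le C_1 a_n^2.
\end{equation}
For large $n$, every trial point $z(c) = S_{1/c}(x_n)$, $c \ge c_n$, passes the test \eqref{eq:DecrTest} by Lemma~\ref{lem:Map} and satisfies $\Gamma(z(c), x_n) \le \varepsilon_{feas}$. So if $c_{n + 1} > c_n$, then the first line of \eqref{eq:FeasTest} applies and fails for $c = c_{n + 1}/\rho$. By \eqref{eq:Basic} and \eqref{eq:Expansion},
\[
  0 < (1 - \eta_1) \varphi(x_n) < \Gamma(S_{\rho t_n}(x_n), x_n) \le C (a_n + \varphi(x_n))^2.
\]
As $\varphi(x_n) \to 0$, this gives \eqref{eq:Induction}.

Suppose instead that $c_{n + 1} = c_n$, $a_{n - 1} > 0$, and $\varphi(x_{n - 1}) \le a_{n - 1}$. Then $|s_{n - 1}| \le C a_{n - 1}$, whence $|r_n - r_{n - 1}| \le C t_{n - 1} |r_{n - 1}| \le |r_{n - 1}|/2$ for large $n$. Since $t_n = t_{n - 1}$, we get $a_n \ge a_{n - 1}/2$ and $\varphi(x_n) \le C |s_{n - 1}|^2 \le C_1 a_n^2$.

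In both cases $C_1$ is independent of $n$, and $C_1 a_n \le 1$ for large $n$. Induction from a sufficiently late increase of the penalty parameter proves \eqref{eq:Induction}.
\end{proof}

\begin{theorem} \label{thrm:Equivalence}
Let a run converge to a regular point $\overline{x}$, and suppose that $\overline{x}$ is curved if it is critical. Then $\overline{x}$ is critical if and only if the sequence $\{ c_n \}$ is bounded.
\end{theorem}

\begin{proof}
If $\{ c_n \}$ is bounded, criticality follows by passing to the limit in \eqref{eq:Optimality} (cf. \cite[Thm.~3.8]{Dolgopolik}). For the converse, assume that $\overline{x}$ is a curved critical point and $c_n \to + \infty$. Equip $T$ with the norm $\| u \| = \Psi[u]^{1/2}$.

\textbf{Part~1. The direction of $r_n$ approaches an eigenvector of $K$ along a subsequence.} By Lemma~\ref{lem:Step},
\[
  r_{n + 1} = r_n - t_n K r_n + o(t_n \| r_n \|).
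\]
In particular, $\| r_{n + 1} \| \ge (1 - C t_n) \| r_n \|$. Since $0 \ne r_n \to 0$, it follows that $\sum t_n = + \infty$. For $\xi_n = r_n / \| r_n \|$ and $R_n = \langle \Psi K \xi_n, \xi_n \rangle$ one obtains
\[
  \xi_{n + 1} = \xi_n - t_n (K \xi_n - R_n \xi_n) + o(t_n), \qquad
  R_{n + 1} = R_n - 2 t_n \| K \xi_n - R_n \xi_n \|^2 + o(t_n).
\]
The sequence $\{ R_n \}$ is bounded, so $\liminf \| K \xi_n - R_n \xi_n \| = 0$. Hence a subsequence of $\{ \xi_n \}$ converges to a unit eigenvector $u$ of $K$.

\textbf{Part~2. Near this direction the run stalls.} Choose $\sigma \in (0, 1/4)$ such that $F''(\overline{x})[v] \ne 0$ for all $v \in T$ with $\| v - u \| \le 2 \sigma$. Take a large $N$ with $\| \xi_N - u \| \le \sigma$. We claim that
\begin{equation} \label{eq:Stall}
  \| r_n - r_N \| \le \sigma \| r_N \| \quad \forall n \ge N.
\end{equation}
Assume this for $N \le n \le k$. For these $n$ the vector $r_n / \| r_N \|$ is within $2 \sigma$ of $u$. If $N$ is large enough, independently of $k$, then \eqref{eq:Identities} and \eqref{eq:GradientStep} give
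\[
  F(x_{n + 1}) = \tfrac{1}{4} t_n^2 \big( F''(\overline{x})[r_n] + o(\| r_n \|^2) \big) \ne 0.
\]
Thus $x_{N + 1}, \ldots, x_{k + 1}$ are infeasible, and by Lemma~\ref{lem:Length}
\[
  \| r_{k + 1} - r_N \| \le C \sum_{n = N}^k |s_n| \le C \big( |s_N| + \sqrt{\varphi(x_{N + 1})} \big)
  \le C |s_N| \le C t_N \| r_N \|.
\]
For large $N$ one has $C t_N \le \sigma$, so \eqref{eq:Stall} follows by induction. It contradicts $r_n \to 0$.
\end{proof}

\begin{remark}
Suppose that a run converges to a regular point and $c_n \to + \infty$. By \eqref{eq:Basic} and \eqref{eq:GradientStep}, $\varphi(x_n) = O(c_n^{-2})$. Hence $s_n$, $\varphi(x_{n + 1})$, and $\Phi_{c_n}(x_{n + 1}) - \Phi_{c_n}(x_n)$ all tend to zero. The stopping criterion from \cite[Remark~3.3]{Dolgopolik} is therefore met for any tolerances, even when the limit is not critical.
\end{remark}

\subsection{Runs with bounded penalty parameter}

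We next determine at which values the penalty parameter can settle. Let $x_*$ be a regular critical point and $c > \| \lambda \|_{\infty}$. By \eqref{eq:Jacobian}, the largest eigenvalue of $J = S_{1/c}'(x_*)$ is
\begin{equation} \label{eq:Rate}
  q(c) = 1 - \min_{u \in T \setminus \{ 0 \}} \frac{H[u]}{c \Psi[u] + G[u]} > 0.
\end{equation}
Denote the corresponding eigenspace by $Y(c) \subseteq T$.

\begin{definition}
A value $c > \| \lambda \|_{\infty}$ is called \textit{sustainable} at $x_*$, if
\[
  2 q(c)^2 \Psi[u] < (1 - \eta_1) \| F''(x_*)[u] \|_1 \quad \forall u \in Y(c) \setminus \{ 0 \},
\]
and \textit{unsustainable} at $x_*$, if
\[
  2 q(c)^2 \Psi[u] > (1 - \eta_1) \| F''(x_*)[u] \|_1 > 0 \quad \forall u \in Y(c) \setminus \{ 0 \}.
\]
\end{definition}

\begin{lemma} \label{lem:Large}
At a curved critical point all sufficiently large $c$ are unsustainable.
\end{lemma}

\begin{proof}
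Since $q(c) \to 1$ as $c \to + \infty$, the first inequality follows from \eqref{eq:CurvatureBound}. A vector $u \in Y(c)$ satisfies $\langle H u, v \rangle = c (1 - q(c)) \langle (\Psi + G/c) u, v \rangle$ for all $v \in T$, and $c (1 - q(c))$ is bounded as $c \to + \infty$. So unit vectors from $Y(c)$ can accumulate only at eigenvectors of $K$, which gives the second inequality.
\end{proof}

The maps $S_t$ are singular at rest pairs, so preimages of null sets need not be null. The following proposition avoids this difficulty by following the tangent directions along the run.

\begin{proposition} \label{prp:Null}
Every compact set $Z$ of rest pairs has a relatively open neighbourhood $\mathcal{N}$ in $\mathbb{R}^d \times [0, + \infty)$ with the following property. Let $c$ be unsustainable at a regular critical point $x_*$. Then the set $W$ of starting points of runs such that
\[
  (x_n, t_n) \in \mathcal{N} \enspace \forall n \ge 0, \qquad x_n \to x_*, \qquad c_n \to c
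\]
is contained in a countable union of Lipschitz hypersurfaces. In particular, it has measure zero.
\end{proposition}

\begin{proof}
\textbf{Part~1. Tangent directions survive.} By Lemma~\ref{lem:Map}, for $(x, t) \in Z$ the map $S_t'(x)$ is injective on $\ker F'(x)$, and $F'(S_t(x)) S_t'(x) = 0$. By compactness there are $\gamma > 0$ and a neighbourhood $\mathcal{N}$ of $Z$ on which $S$ is of class $C^1$ and
\[
  |F'(x) v| + |S_t'(x) v| \ge 2 \gamma |v|, \qquad |F'(S_t(x)) S_t'(x) v| \le \gamma^2 |v|
  \qquad \forall v \in \mathbb{R}^d.
\]
If $|F'(x) v| \le \gamma |v|$, then $w = S_t'(x) v$ satisfies $|w| \ge \gamma |v|$ and $|F'(S_t(x)) w| \le \gamma |w|$.

Consider a run as in the statement and put $\Sigma_n = S_{t_{n - 1}} \circ \ldots \circ S_{t_0}$, so that $x_n = \Sigma_n(x_0)$. By induction, $\Sigma_n'(x_0)$ maps $\ker F'(x_0)$ injectively onto a subspace $L_n$ of dimension at least $d - m$. Moreover,
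\[
  |F'(x_{n + 1}) w| \le \gamma^{-1} \| F'(x_{n + 1}) S_{t_n}'(x_n) \| \, |w| \quad \forall w \in L_{n + 1}.
\]
The operator norm on the right tends to zero, because $(x_n, t_n)$ converges to the rest pair $(x_*, 1/c)$. Consequently, the subspaces $L_n$ converge to the tangent space $T$ at $x_*$.

\textbf{Part~2. An invariant cone.} Write $S = S_{1/c}$, $q = q(c)$, and $Y = Y(c)$. Let $V$ be the sum of the other eigenspaces of $J$, and let $q' \in [0, q)$ be the largest eigenvalue on $V$. Equip $Y$ and $V$ with Euclidean norms in which some eigenbasis is orthonormal, and put
\[
  \| v \| = \max\{ \| v_Y \|, \| v_V \| \}, \qquad
  \mathcal{C}_{\alpha} = \{ v \mid \| v_V \| \le \alpha \| v_Y \| \}, \qquad \mathcal{C} = \mathcal{C}_1.
\]
Fix $\sigma > 0$ such that $\theta_1 := q' + \sigma < q - \sigma =: \theta_2$. Let $\mathcal{B}$ be an open ball centred at $x_*$ on which $\| S' - J \| \le \sigma$. For $x, y \in \mathcal{B}$, $v = x - y$, and $w = S(x) - S(y)$ one has $\| w - J v \| \le \sigma \| v \|$. Therefore
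\begin{equation} \label{eq:Cone}
  \| w_V \| \le \theta_1 \| v \|; \qquad
  v \in \mathcal{C} \implies w \in \mathcal{C} \text{ and } \| w \| \ge \theta_2 \| v \|.
\end{equation}

\textbf{Part~3. The feasibility test forces $\| x_n - x_* \| = O(\theta_1^n)$.} For large $n$ one has $x_n \in \mathcal{B}$ and
\[
  s_n = S(x_n) - S(x_{n - 1}) = J s_{n - 1} + o(\| s_{n - 1} \|).
\]
Suppose that $s_n \in \mathcal{C} \setminus \{ 0 \}$ for one such $n$. By \eqref{eq:Cone} the same holds for all later $n$. The ratio $\kappa_n = \| (s_n)_V \| / \| (s_n)_Y \|$ then satisfies $\kappa_n \le (q' \kappa_{n - 1} + o(1)) / \theta_2$, so it tends to zero. Along a subsequence, $s_{n - 1} / \| s_{n - 1} \|$ converges to some $u \in Y \setminus \{ 0 \}$, and \eqref{eq:Identities} gives
\begin{equation} \label{eq:Limits}
  \frac{\varphi(x_n)}{\| s_{n - 1} \|^2} \to \frac{1}{4} \| F''(x_*)[u] \|_1 > 0, \qquad
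  \frac{\Gamma(x_{n + 1}, x_n)}{\| s_{n - 1} \|^2} \to \frac{1}{2} q^2 \Psi[u].
\end{equation}
These points $x_n$ are eventually infeasible, and $\widehat{\Gamma}(x_n) = O(\varphi(x_n)^2)$. The first line of \eqref{eq:FeasTest} therefore applies and yields $2 q^2 \Psi[u] \le (1 - \eta_1) \| F''(x_*)[u] \|_1$. This is impossible, since $c$ is unsustainable.

Hence $\| s_n \| = \| (s_n)_V \| \le \theta_1 \| s_{n - 1} \|$ for all large $n$. If $\theta_1 < 1$, the claim follows by summation. If $\theta_1 \ge 1$, it is trivial.

\textbf{Part~4. Such starting points are exceptional.} Only countably many nondecreasing sequences in $\Pi$ converge to $c$. Fix one of them, together with an index $N$ such that $c_N = c$. Let $W'$ be the set of starting points of those runs from the statement that have this sequence of penalty parameters and satisfy
\[
  x_n \in \mathcal{B} \enspace \forall n \ge N, \qquad L_N \cap \interior \mathcal{C} \ne \emptyset.
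\]
Since $L_n \to T$ and $Y \setminus \{ 0 \} \subset T \cap \interior \mathcal{C}$, the set $W$ is a countable union of such sets $W'$.

Take $x_0 \in W'$ and a unit vector $v$ with $\Sigma_N'(x_0) v \in \interior \mathcal{C}$. Note that $0 \notin \interior \mathcal{C}$, because $V \supseteq \ker J \ne \{ 0 \}$. The map $\Sigma_N$ is of class $C^1$ near $x_0$. So there are a ball $\mathcal{O}$ centred at $x_0$ and $\beta > 0$ such that $\Sigma_N(y) - \Sigma_N(y') \in \mathcal{C} \setminus \{ 0 \}$ whenever $y, y' \in \mathcal{O}$ are distinct and the angle between $y - y'$ and $\pm v$ is less than $\beta$.

Two such points cannot both lie in $W'$. Indeed, the distance between their $n$th iterates would be at least a positive multiple of $\theta_2^n$ by \eqref{eq:Cone}, and $O(\theta_1^n)$ by Part~3. Thus $W' \cap \mathcal{O}$ lies in the graph of a Lipschitz function over $v^{\perp}$. Countably many such balls $\mathcal{O}$ cover $W'$.
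\end{proof}

For a neighbourhood $\mathcal{U}$ of $x_*$, let the \textit{local basin} $\mathcal{A}(\mathcal{U})$ be the set of starting points of runs that stay in $\mathcal{U}$ and converge to $x_*$.

\begin{theorem} \label{thrm:Local}
Let $x_*$ be a curved critical point.
\begin{enumerate}
\item If $\| \lambda \|_{\infty} \notin \Pi$ and every $c \in \Pi$ with $c > \| \lambda \|_{\infty}$ is unsustainable, then $\mathcal{A}(\mathcal{U})$ has measure zero for all sufficiently small $\mathcal{U}$.

\item If $(1 - \eta_2) c_0 > \| \lambda \|_{\infty}$ and $c_0$ is sustainable, then $\mathcal{A}(\mathcal{U})$ has nonempty interior for all $\mathcal{U}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part~1.} Let $c'$ be the least element of $\Pi$ exceeding $\| \lambda \|_{\infty}$. Take $\mathcal{N}$ from Proposition~\ref{prp:Null} for $Z = \{ x_* \} \times [0, 1/c']$, and $\mathcal{U}$ such that $\mathcal{U} \times [0, 1/c'] \subset \mathcal{N}$.

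There are finitely many $c \in \Pi$ with $c < \| \lambda \|_{\infty}$. If $\mathcal{U}$ is small, then for none of them can \eqref{eq:Optimality} hold with $t = 1/c$, $x, z \in \mathcal{U}$, and $\| \mu \|_{\infty} \le 1$, since it forces $\mu \to \lambda / c$ as $x, z \to x_*$. Hence every run in $\mathcal{U}$ satisfies $(x_n, t_n) \in \mathcal{N}$ for all $n$. If it converges to $x_*$, then by Theorem~\ref{thrm:Equivalence} its penalty parameter settles at an unsustainable value from the countable set $\Pi$. It remains to apply Proposition~\ref{prp:Null}.

\textbf{Part~2.} We use the map $S$, the norm, and the cones from Part~2 of the previous proof, with $c = c_0$. Sustainability and \eqref{eq:CurvatureBound} give $\| J \| = q < 1$. By continuity there is $\alpha \in (0, 1)$ such that
\[
  2 \Psi[J s] < (1 - \eta_1) \| F''(x_*)[s] \|_1 \quad \forall s \in \mathcal{C}_{\alpha} \setminus \{ 0 \}.
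\]
Let $\mathcal{B} \subset \mathcal{U}$ be a sufficiently small open ball in this norm, centred at $x_*$. Then $S$ is a contraction of $\mathcal{B}$ with fixed point $x_*$, and the test \eqref{eq:DecrTest} is passed on $\mathcal{B}$ by Lemma~\ref{lem:Map}. Also, the computations behind \eqref{eq:Cone} and \eqref{eq:Limits} show that if $x \in \mathcal{B}$ and $S(x) - x \in \mathcal{C}_{\alpha} \setminus \{ 0 \}$, then $y = S(x)$ satisfies
\begin{equation} \label{eq:Good}
  S(y) - y \in \interior \mathcal{C}_{\alpha}, \qquad \Gamma(S(y), y) < (1 - \eta_1) \varphi(y).
\end{equation}
So the points $y \in \mathcal{B}$ satisfying \eqref{eq:Good} form an open set that is invariant under $S$. Runs starting in it never increase the penalty parameter and converge to $x_*$.

To see that this set is nonempty, take $v = u + w$ with $u \in Y \setminus \{ 0 \}$ and $w \in \ker J \setminus \{ 0 \}$ so small that $(J - I) v \in \interior \mathcal{C}_{\alpha}$. Then $F'(x_*) v \ne 0$. For $y = x_* + \tau v$ and small $\tau > 0$ one has $S(y) - y = \tau (J - I) v + o(\tau)$ and $\Gamma(S(y), y) = O(\tau^2)$, while $\varphi(y)$ is of exact order $\tau$. Thus \eqref{eq:Good} holds.
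\end{proof}

\begin{corollary} \label{crlr:Threshold}
Let $h_1, \ldots, h_m$ be affine, $x_*$ be a regular critical point, and $(1 - \eta_2) c_0 > \| \lambda \|_{\infty}$. Put
\[
  c^{\dagger} = \min\bigg\{ \frac{H[u]}{1 - \sqrt{1 - \eta_1}} - G[u] \biggm| u \in T, \ \Psi[u] = 1 \bigg\}.
\]
For all sufficiently small $\mathcal{U}$, the local basin $\mathcal{A}(\mathcal{U})$ has nonempty interior if $c_0 < c^{\dagger}$, and measure zero if $c_0 > c^{\dagger}$.
\end{corollary}

\begin{proof}
Here \eqref{eq:CurvatureBound} is an equality. So $x_*$ is curved, and $c$ is sustainable or unsustainable according as $q(c)$ is smaller or greater than $\sqrt{1 - \eta_1}$. By \eqref{eq:Rate} these conditions are $c < c^{\dagger}$ and $c > c^{\dagger}$.
\end{proof}

\subsection{Convergence to non-critical points}

We can now prove the main result. By Proposition~\ref{prp:Generic}, for analytic constraints its assumption on critical points holds for almost every quadratic perturbation of any objective function.

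\begin{theorem} \label{thrm:Main}
Let $M$ be nonempty and compact and consist of regular points. Suppose that the problem $(\mathcal{P})$ has finitely many critical points and all of them are curved. Then there exist $\overline{c} > 0$ and an open set $\mathcal{U} \supset M$, depending only on the problem and on $\eta_1$, such that for every $c_0 \ge \overline{c}$:
\begin{enumerate}
\item each $x_0 \in \mathcal{U}$ generates a unique run, and this run converges to a feasible point;

\item for almost every $x_0 \in \mathcal{U}$ the limit is not critical and $c_n \to + \infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part~1. The choice of $\mathcal{U}$ and $\overline{c}$.} Take $\mathcal{N}$ from Proposition~\ref{prp:Null} for $Z = M \times \{ 0 \}$. Put $\mathcal{U} = \{ x \mid \dist(x, M) < \delta \}$, where $\delta$ is so small that $\mathcal{U} \times [0, \delta] \subset \mathcal{N}$ and Lemma~\ref{lem:Length} applies with $X = M$. Near $M$ the functions $\varphi$ and $\dist(\cdot, M)$ are comparable, so \eqref{eq:Basic} gives $\dist(S_t(x), M) \le C \delta^2$ on $\mathcal{U} \times [0, \delta]$. Decreasing $\delta$, we get $S_t(\mathcal{U}) \subset \mathcal{U}$ for all $t \in [0, \delta]$.

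By \eqref{eq:Basic} there is $C_0$ such that $Q_0(S_0(x), x) \le f_0(x) + C_0 \varphi(x)$ on $\mathcal{U}$. Put $b = 2 C_0 + 2$. Using Lemma~\ref{lem:Large}, choose $\overline{c} \ge \max\{ b, 1/\delta \}$ such that every $c \ge \overline{c}$ is unsustainable at every critical point. For $c_0 \ge \overline{c}$ and $x_0 \in \mathcal{U}$ the run is unique and stays in $\mathcal{U}$.

\textbf{Part~2. A descent property.} The inequality $Q_{c_{n + 1}}(x_{n + 1}, x_n) \le Q_{c_{n + 1}}(S_0(x_n), x_n)$ implies
\[
  f_0(x_{n + 1}) + c_{n + 1} \big( \Gamma(x_{n + 1}, x_n) - \widehat{\Gamma}(x_n) \big)
  \le f_0(x_n) + C_0 \varphi(x_n).
\]
The bracket is nonnegative, so $c_{n + 1}$ can be replaced by $b$. As $\widehat{\Gamma} \le \varphi/2$, we obtain $\Phi_b(x_{n + 1}) \le \Phi_b(x_n) - \varphi(x_n)$. Therefore $\sum \varphi(x_n) < + \infty$, the sequence $\{ f_0(x_n) \}$ converges, and all limit points are feasible.

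\textbf{Part~3. Convergence.} Suppose first that all limit points are critical. Critical points are fixed by $S_t$ for all $t \in [0, 1/\overline{c}]$, so $s_n \to 0$. A bounded sequence with vanishing steps and finitely many limit points converges.

Now let $\overline{x}$ be a non-critical limit point. Then $c_n \to + \infty$. Indeed, if $c_n = c$ for large $n$, passing to the limit in $\Phi_c(x_{n + 1}) \le Q_c(x_{n + 1}, x_n) \le \Phi_c(x_n)$ gives $Q_c(S_{1/c}(\overline{x}), \overline{x}) = Q_c(\overline{x}, \overline{x})$, and $\overline{x}$ would be critical by \eqref{eq:Optimality}.

Since $\langle \nabla f_0(\overline{x}), r(\overline{x}) \rangle = \Psi[r(\overline{x})] > 0$, expansion \eqref{eq:Expansion} provides $a > 0$ and a ball centred at $\overline{x}$ such that $f_0(x_{n + 1}) - f_0(x_n) \le - a t_n + C \varphi(x_n)$ whenever $n$ is large and $x_n$ is in this ball. For such $n$, by \eqref{eq:Basic},
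\[
  |s_n| \le C_1 \big( f_0(x_n) - f_0(x_{n + 1}) \big) + C_2 \varphi(x_n)
\]
with some constants $C_1$ and $C_2$. By Part~2 the right-hand sides form a convergent series. Starting from a late iterate close to $\overline{x}$, the run therefore never leaves the ball and has finite length. Hence $x_n \to \overline{x}$.

\textbf{Part~4. The exceptional set.} If the limit is critical, then by Theorem~\ref{thrm:Equivalence} the penalty parameter settles at some $c \in \Pi$, and this value is unsustainable. By Proposition~\ref{prp:Null} the corresponding starting points form a countable union of null sets. For all other starting points the limit is not critical, and $c_n \to + \infty$ by Part~3.
\end{proof}

\begin{remark}
Multiplying $g_0$ and $h_0$ by $\sigma > 0$ has the same effect on the iterates as dividing $c_0$ by $\sigma$. Thus for any fixed parameters of the method, the conclusion of Theorem~\ref{thrm:Main} holds after the objective function is multiplied by a sufficiently small constant.
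\end{remark}

\subsection{A discussion of two modifications}

As a guard against rounding errors, \cite[Remark~3.2]{Dolgopolik} suggests using the first line of \eqref{eq:FeasTest} only if $\widehat{\Gamma}(x_n) < \varphi(x_n) - \varepsilon$ for a small $\varepsilon > 0$. We call this the \textit{$\varepsilon$-method}. Theorem~\ref{thrm:Main} does not cover it, but implies a lower bound on its running time.

\begin{corollary}
In the setting of Theorem~\ref{thrm:Main}, let $c_0 \ge \overline{c}$ and let some linear combination of $f_1, \ldots, f_m$ be strongly convex.
\begin{enumerate}
\item The run of the original method from any $x_0 \in \mathcal{U}$ has length at most $C (\varphi(x_0) + 1/c_0)$, where $C$ does not depend on $x_0$ and $c_0$.

\item For almost every $x_0 \in \mathcal{U}$ there is $a > 0$ such that for all small $\varepsilon > 0$ the first $a \varepsilon^{-1/2}$ iterates of the $\varepsilon$-method are at distance at least $a$ from every critical point.
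\end{enumerate}
\end{corollary}

\begin{proof}
Strong convexity and \eqref{eq:Identities} give $|s_n|^2 \le C \varphi(x_{n + 1})$. So $x_{n + 1}$ is infeasible unless $s_n = 0$, in which case $x_n$ is critical and the run stays there. By Lemma~\ref{lem:Length} the length of the run is at most $|s_0| + C \sqrt{\varphi(x_1)} \le C |s_0|$, and \eqref{eq:Basic} gives the first statement.

Let the original run from $x_0$ have a non-critical limit. Then it keeps a positive distance from the critical points, and $c_n^{-2} \le C \varphi(x_n)$ for large $n$ by \eqref{eq:GradientStep}. Let $N$ be the first index with $0 < \varphi(x_N) - \widehat{\Gamma}(x_N) \le \varepsilon$. The two methods coincide up to $(x_N, c_N)$, and $N \to \infty$ as $\varepsilon \to 0$. Hence $\varphi(x_N) \le 2 \varepsilon$ and $1/c_N \le C \sqrt{\varepsilon}$ for small $\varepsilon$. By \eqref{eq:Basic} and induction, all further iterates of the $\varepsilon$-method satisfy $\varphi \le \sqrt{\varepsilon}$, and all further steps have length at most $C \sqrt{\varepsilon}$. The second statement follows.
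\end{proof}

The failure is caused by the combination of the steering tests with the particular majorant $\Gamma$. The standard decomposition $|g - h| = 2 \max\{ g, h \} - (g + h)$ leads to the larger convex majorant $\widetilde{\Gamma}(z, x) = \varphi(z) + 2 D_{\psi}(z, x)$. In exact arithmetic this cruder majorant does not have the defect.

\begin{proposition}
Let $\Gamma$ be replaced by $\widetilde{\Gamma}$ throughout the method. If a run converges to a regular point $\overline{x}$, then $\{ c_n \}$ is bounded and $\overline{x}$ is critical.
\end{proposition}

\begin{proof}
Condition \eqref{eq:Optimality} becomes
\[
  t \big( \nabla g_0(z) - \nabla h_0(x) \big) + 2 \big( \nabla \psi(z) - \nabla \psi(x) \big) + F'(z)^T \mu = 0,
  \qquad \| \mu \|_{\infty} \le 1.
\]
The existence and uniqueness argument of Lemma~\ref{lem:Map}, with $F(z)$ and $2 D_{\psi}$ in place of $E$ and $D_{\psi}$, shows that for $(x, t)$ near $(\overline{x}, 0)$ the minimiser is unique, close to $x$, and feasible. If $c_n \to + \infty$, then all late iterates are feasible. At these iterates the second line of \eqref{eq:FeasTest} applies and holds with $c = c_n$, while \eqref{eq:DecrTest} holds because its right-hand side is nonnegative. So the penalty parameter is eventually constant, a contradiction. Passing to the limit in the displayed condition shows that $\overline{x}$ is critical.
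\end{proof}

\section{An example: the leading eigenvector}
\label{sect:Example}

Theorem~\ref{thrm:Main} concerns starting points near $M$ and large $c_0$. In the following example the first restriction disappears, and so does the second if the spectral gap is small. Let $A = \diag(a_1, \ldots, a_d)$ with $a_1 > a_2 \ge \ldots \ge a_d > 0$, and consider the problem
\[
  \minimise \enspace - \tfrac{1}{2} A[x] \quad \text{subject to} \enspace \tfrac{1}{2} |x|^2 - \tfrac{1}{2} = 0
\]
with $g_0 = 0$, $h_0 = \frac{1}{2} A[x]$, $g_1 = \frac{1}{2} |x|^2$, and $h_1 = \frac{1}{2}$. Its critical points are the unit eigenvectors of $A$, and its solutions are $\pm e_1$. With $\theta = \sqrt{1 - \eta_1}$, the threshold from Corollary~\ref{crlr:Threshold} at the solutions is
\[
  c^{\dagger} = \frac{2 (a_1 - a_2)}{1 - \theta} - a_1.
\]

\begin{proposition}
Let $\max\{ c_0, a_1 \} > c^{\dagger}$, which holds for every $c_0 > 0$ if $a_2 / a_1 > \theta$. If the first two coordinates of $x_0 \in \mathbb{R}^d$ are nonzero, then the method converges to a unit vector that is not an eigenvector of $A$.
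\end{proposition}

\begin{proof}
All subproblems are coercive. Condition \eqref{eq:Optimality} reads
\begin{equation} \label{eq:Power}
  (1 + \mu_n) x_{n + 1} = \big( 2 t_n A + (1 - \mu_n) I \big) x_n, \qquad |\mu_n| \le 1.
\end{equation}
The matrix on the right is positive definite. By induction, $\mu_n > -1$ and the first two coordinates of $x_n$ are nonzero. Their ratio changes at every step, so $s_n \ne 0$. Since $\mu_n > -1$, one has $E(x_{n + 1}, x_n) \ge 0$, that is, $f_1(x_{n + 1}) \ge |s_n|^2 / 4 > 0$.

Thus $R_n := |x_n| > 1$ for $n \ge 1$, and
\[
  \widehat{\Gamma}(x_n) \le \Gamma(x_n / R_n, x_n) = \tfrac{1}{2} (R_n - 1)^2 = \frac{R_n - 1}{R_n + 1} \varphi(x_n).
\]
The test \eqref{eq:FeasTest} gives $\varphi(x_{n + 1}) \le \big( 1 - 2 \eta_1 / (R_n + 1) \big) \varphi(x_n)$. Hence $R_n$ decreases to $1$ and $\limsup \varphi(x_n)^{1/n} \le \theta^2$. As $|s_n|^2 \le 4 \varphi(x_{n + 1})$, the run converges to a unit vector $\overline{x}$, and
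\begin{equation} \label{eq:Fast}
  \limsup_{n \to \infty} |x_n - \overline{x}|^{1/n} \le \theta.
\end{equation}

By \eqref{eq:Power} the ratios $|x_n^{(i)} / x_n^{(1)}|$ do not increase, so $\overline{x}^{(1)} \ne 0$. If $\overline{x}$ is an eigenvector, then $\overline{x} = \pm e_1$. Assume this, and put $p_n = |x_n^{(2)} / x_n^{(1)}|$ and $\beta_n = 2 t_n a_1 + 1 - \mu_n$. Then
\[
  \frac{p_{n + 1}}{p_n} = 1 - \frac{2 t_n (a_1 - a_2)}{\beta_n}, \qquad
  \frac{\beta_n}{1 + \mu_n} = \frac{x_{n + 1}^{(1)}}{x_n^{(1)}} \to 1, \qquad
  \beta_n + (1 + \mu_n) = 2 (t_n a_1 + 1).
\]
The last two relations give $\beta_n / t_n = (1 + o(1)) (a_1 + c_{n + 1})$. Also, $\beta_n / t_n \ge 2 a_1$. Therefore
\[
  \liminf_{n \to \infty} \frac{p_{n + 1}}{p_n} \ge 1 - \frac{2 (a_1 - a_2)}{a_1 + \max\{ c_0, a_1 \}} > \theta.
\]
Since $p_n = O(|x_n - \overline{x}|)$, this contradicts \eqref{eq:Fast}.
\end{proof}

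For the value $\eta_1 = 0.1$ used in the experiments of \cite{Dolgopolik} one has $\theta < 0.95$. So for $A = \diag(20, 19)$ the method converges to a critical point from no starting point off the coordinate axes, however $c_0$, $\rho$, $\eta_2$, and $\varepsilon_{feas}$ are chosen.

\end{document}
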